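\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\vv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\one}{\bm{1}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Allocation by a scalar bias in nonlinear opinion dynamics: monotonicity near the dissensus threshold and counterexamples to the interlacing conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a scalar bias moves agents monotonically from one task to another in nonlinear opinion dynamics (NOD). Paine, Bizyaeva and Benjamin gave a theorem of this kind for a linearized model and conjectured it for the nonlinear system. We prove nonlinear monotonicity along stable branches, for biases of any size, on regular graphs whose least eigenvalue is simple. The attention must lie in a quantified range above the dissensus threshold. The same result holds on irregular graphs if each agent corrects its bias using its own degree. For a small uncorrected bias near the threshold, we determine the direction and location of each nondegenerate switch. We then disprove the conjecture as stated with a graph on five nodes. Finally, we construct regular graphs on which, further from the threshold, an arbitrarily small increase of the bias sends almost all agents the wrong way.
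\end{abstract}

\section{INTRODUCTION}
We study how the size of two subgroups can be set through a single scalar in nonlinear opinion dynamics (NOD) \cite{NOD}. Each agent selects a task by the sign of its opinion. In the adaptive scheme of Paine, Bizyaeva and Benjamin \cite{PBB}, a common bias is adjusted according to the error in the group sizes. Such feedback relies on a larger bias recruiting more agents to the first task.

Theorem 1 of \cite{PBB} addresses this property for the dynamics linearized at the origin and confined to a sphere. It requires, among other conditions, that the least eigenvector of the graph be orthogonal to the vector of ones. Conjecture 1 of \cite{PBB} asserts the same conclusion for the nonlinear system. This leaves two questions. Is the conjecture true? On which networks, and for which parameters, is the nonlinear response monotone?

The pitchfork bifurcation of NOD and its unfolding by small inputs are analyzed in \cite{NOD,Cascades}, and the unbiased sign patterns in \cite{Patterns}. Unbiased equilibria beyond the first threshold are studied in \cite{Switching} and, for a related model, in \cite{FA}. The work \cite{Bounds} bounds the domain of validity of the Lyapunov--Schmidt reduction, with an application to unbiased consensus on regular graphs. Recent work treats large networks \cite{Large} and spatial allocation among many tasks \cite{Spatial}. To our knowledge, none of these works follows the signs of individual opinions as the bias varies, and the conjecture has remained open. Our proofs use the classical Lyapunov--Schmidt method \cite{GS}, as do earlier analyses of NOD, and the inverse-sigmoid form of the equilibrium equation familiar from Hopfield networks \cite{Hopfield}.

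We make three contributions. First, Theorem \ref{th:main} proves monotonicity along stable branches of the nonlinear system, with no bound on the bias. It applies to every connected graph on $N\ge3$ nodes with a simple least eigenvalue, on at least a fraction $cN^{-3}$ of the window between the first two attention thresholds. The bias is corrected for degree, and on regular graphs it is exactly the uniform bias of \cite{PBB}. Second, Theorem \ref{th:law} gives a necessary and sufficient condition for a nondegenerate switch under a small uniform bias near the threshold, together with its direction. Third, Theorem \ref{th:gem} disproves the conjecture, and Theorem \ref{th:reg} shows that even on regular graphs the valid fraction of the window can be $O(N^{-1}\log N)$.

Section \ref{sec:not} fixes notation and Section \ref{sec:back} recalls the model and the conjecture. The positive results are in Section \ref{sec:main} and the counterexamples in Section \ref{sec:ex}. Section \ref{sec:con} concludes.

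\section{MATHEMATICAL NOTATION AND PRELIMINARIES}\label{sec:not}
We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the vector of ones. Scalar functions, products and inequalities act on vectors entrywise. The \emph{allocation} of $\x\in\mathbb R^N$ is the number of indices with $x_i\ge0$. We call $\x$ \emph{unanimous} if $\x>0$ or $\x<0$. An equilibrium is \emph{stable} if its Jacobian is Hurwitz.

The graph $G$ is simple, undirected and connected, with $N\ge3$ nodes and adjacency matrix $A$. Its least eigenvalue $\lambda^*\le-1$ is assumed simple throughout, with unit eigenvector $\vv$. The next eigenvalue satisfies $\lambda_2\le0$, by Cauchy interlacing with a connected induced subgraph on three nodes.

A \emph{sigmoid} is a smooth odd function $S$ with $S'(0)=1$, $S'''(0)<0$, $S''<0$ on $(0,\infty)$ and $S(+\infty)=1$. An example is $\tanh$. On $(-1,1)$ define
\[
\psi(s)=S^{-1}(s)-s=ks^3+O(s^5),\quad k=-S'''(0)/6 .
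\]
This function is odd, is strictly convex on $[0,1)$, and tends to $\infty$ at $1$. Consequently $\psi'(s)\ge k_0s^2$ for some $k_0>0$.

\section{BACKGROUND: OPINION MODEL AND INTERLACING CONJECTURE}\label{sec:back}
\subsection{Nonlinear Opinion Dynamics Model}
The model of \cite{NOD,PBB} is
\[
\dot\x=-d\x+uS\big((\alpha I+\gamma A)\x\big)+\bm b ,
\]
with $d,u>0$ and $\gamma<0$. We take $\alpha\ge0$, as in the bifurcation statement and the simulations of \cite{PBB}. Multiplying $\x$ by $d/u$, $\bm b$ by $1/u$ and time by $d$ changes no signs and gives
\begin{equation}\label{eq:nod}
\dot\x=-\x+S(W\x)+\bm b,\qquad W=\tfrac ud(\alpha I+\gamma A).
\end{equation}
We use this form from now on. The bias is \emph{uniform} if $\bm b=b\one$. Put
\[
M=I-W=\omega(A+\rho I),\quad \omega=\frac{u|\gamma|}{d},\quad \rho=\frac1\omega-\frac{\alpha}{|\gamma|}.
\]
Let $u^*=d/(\alpha+\gamma\lambda^*)$ and $u_2=d/(\alpha+\gamma\lambda_2)\le\infty$. The two least eigenvalues of $M$ are $-\eps$ and $\Gamma$, where
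\[
\eps=u/u^*-1,\qquad \Gamma=1-u/u_2\le1 .
\]
The \emph{dissensus window} is $u^*<u<u_2$, or equivalently $-\lambda_2<\rho<-\lambda^*$. The position in the window is
\[
\theta=\frac{\eps}{\eps+\Gamma}=\frac{1/u^*-1/u}{1/u^*-1/u_2}\in(0,1).
\]

\subsection{The Interlacing Conjecture}
\begin{assumption}[{\cite[Assumption 1]{PBB}}]\label{as:pbb}
The entries of $\vv$ are distinct, $\vv^T\one=0$, and no nontrivial linear combination of $\vv$ and $M^{-1}\one$ has two zero entries.
\end{assumption}

Conjecture 1 of \cite{PBB} concerns a uniform bias under Assumption \ref{as:pbb}, with $u$ in the window. It states that the entries of the stable equilibria are strictly ordered and that the position of zero among them moves monotonically with $b$, so that the allocation is nondecreasing.

Up to the scale and sign convention for $b$, the linearized equilibria in \cite[Theorem 1]{PBB} are
\[
\pm\sqrt{1-b^2\|M^{-1}\one\|^2}\;\vv+bM^{-1}\one .
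\]
Step 8 of that proof uses that the entries of $M^{-1}\one$ have one sign. Theorem \ref{th:gem} shows that this is an additional hypothesis.

\section{MAIN RESULTS: INTERLACING IN THE NONLINEAR SYSTEM}\label{sec:main}
\subsection{Goal of the Bias Design}
We seek a bias that depends on one shared scalar, is computed locally, and moves agents in only one direction.

\begin{definition}[Degree-Compensated Bias]
For $\tau\in\mathbb R$ let
\begin{equation}\label{eq:bias}
b_j(\tau)=\tau-S(p_j\tau),\qquad p_j=\tfrac ud\big(\alpha+\gamma\deg(j)\big).
\end{equation}
\end{definition}

Since $\bm p=W\one$, this bias makes $\tau\one$ an equilibrium. On a regular graph all $p_j$ equal one number $p$, and $1-p\ge\Gamma>0$ in the window. The map $\tau\mapsto\tau-S(p\tau)$ is then an increasing diffeomorphism of $\mathbb R$. Thus \emph{on regular graphs \eqref{eq:bias} is the uniform bias, reparameterized.}

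Define
\[
p_j^*=\frac{\alpha+\gamma\deg(j)}{\alpha+\gamma\lambda^*},\qquad P=\max_j|p_j^*| .
\]
Always $P\le N-1$, and $P\le1$ if all degrees are at most $2\alpha/|\gamma|$.

\begin{assumption}\label{as:win}
The attention satisfies
\[
0<\theta\le\frac{c}{(1+P)^2N},
\]
where $c\in(0,\frac12]$ is a sufficiently small constant depending only on $S$.
\end{assumption}

\subsection{Equilibria Analysis with Compensated Bias}
Three lemmas prepare the main result.

\begin{lemma}\label{lem:basic}
Let $\Gamma>0$. Put $\bm s=\x-\bm b$ and, for $\bm s\in(-1,1)^N$,
\[
\mathcal F=M\x+\psi(\bm s)-\bm b,\qquad H=M+\operatorname{diag}\psi'(\bm s).
\]
\begin{enumerate}
\item The equilibria of \eqref{eq:nod} are the zeros of $\mathcal F$. An equilibrium is stable if and only if $H\succ0$.
\item For fixed $\bm b$, each hyperplane $\vv^T\x=\mathrm{const}$ contains at most one point where $\mathcal F\in\mathbb R\vv$.
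\item If $\vv^T\bm z=1$ and $H\bm z=\mu\vv$, then $H\succ0$ if and only if $\mu>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The equation $\bm s=S(W\x)$ is equivalent to $\bm s+\psi(\bm s)=\x-M\x$, that is, to $\mathcal F=0$. The Jacobian there is $-DH$ with $D=\operatorname{diag}S'(W\x)\succ0$, and it is similar to $-D^{1/2}HD^{1/2}$. This proves 1).

For two points $\x,\bm y$ as in 2), monotonicity of $\psi$ gives
\[
0=(\x-\bm y)^T\big(\mathcal F(\x)-\mathcal F(\bm y)\big)\ge\Gamma\|\x-\bm y\|^2 .
\]
For 3), the form $H$ is at least $\Gamma$ on $\vv^\perp$, the vector $\bm z$ is $H$-orthogonal to $\vv^\perp$, and $\bm z^TH\bm z=\mu$.
\end{proof}

For the bias \eqref{eq:bias} write
\[
\x=\tau\one+\bxi,\quad \bxi=a\vv+\bm r,\quad \bm r\perp\vv,\quad \bm t=S(\tau\bm p).
\]
Then $\bm s=\bm t+\bxi$ and
\[
\mathcal F=M\bxi+\psi(\bm t+\bxi)-\psi(\bm t).
\]
Let $R=\sqrt{12\eps N/k_0}$. In this subsection $C$ denotes constants that depend only on $S$, and not on $c$. Assumption \ref{as:win} gives $\eps\le2\theta\Gamma\le1$, and hence
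\begin{equation}\label{eq:small}
|p_j|\le2P,\qquad (1+P)^2R^2\le Cc\,\Gamma\le Cc .
\end{equation}

\begin{lemma}\label{lem:loc}
Under Assumption \ref{as:win}, for any $\tau\in\mathbb R$, the inequality $\bxi^T\mathcal F\le0$ implies $\|\bxi\|\le R$ and $\|\bm r\|\le\sqrt{2\theta}\,|a|$.
\end{lemma}
\begin{proof}
We have
\[
\xi_j\big(\psi(s_j)-\psi(t_j)\big)\ge k_0\xi_j^2\!\int_0^1\!(t_j+y\xi_j)^2dy\ge\frac{k_0}{12}\xi_j^4 .
\]
Summing gives $\Gamma\|\bm r\|^2+k_0\|\bxi\|^4/(12N)\le\eps a^2$. Both bounds follow.
\end{proof}

\begin{lemma}\label{lem:red}
Under Assumption \ref{as:win} there are smooth functions $\bxi(a,\tau)$ and $\Phi(a,\tau)$ on $(-3R,3R)^2$ with $\vv^T\bxi=a$, $\bxi(0,\tau)=0$ and $\mathcal F=a\Phi\vv$. They satisfy:
\begin{enumerate}
\item $\Phi(0,0)<0$, and $\Phi>0$ for $|a|>R$;
\item $\Phi_{aa}>0$;
\item $a\Phi_a+\tau\Phi_\tau>0$ for $a\ne0$.
\end{enumerate}
\end{lemma}
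\begin{proof}
\emph{Step 1: reduction.} Suppose $\|\bm r\|\le|a|$ and put $\ell_j=|p_j\tau|+|\xi_j|$. Then $|s_j|,|t_j|\le\ell_j\le C(1+P)R$, so $\ell_j^2\le Cc\Gamma$ by \eqref{eq:small}. For small $c$ we therefore have $\ell_j\le\frac12$ and $\psi'\le\Gamma/2$ on $[-\ell_j,\ell_j]$.

Let $\Pi$ be the orthogonal projection onto $\vv^\perp$. The map
\[
\bm r\mapsto-M^{-1}\Pi\big[\psi(\bm t+a\vv+\bm r)-\psi(\bm t)\big]
\]
is a contraction of the ball $\|\bm r\|\le|a|$ in $\vv^\perp$. Its fixed point defines $\bxi(a,\tau)$, and there $\mathcal F=F(a,\tau)\vv$ for a scalar $F$. Smoothness follows from the implicit function theorem and Lemma \ref{lem:basic}.2. As $F(0,\tau)=0$, we have $F=a\Phi$ with
\[
\Phi(a,\tau)=\int_0^1F_a(ya,\tau)\,dy .
\]
Differentiation gives $H\bxi_a=F_a\vv$ and $\vv^T\bxi_a=1$. In particular $\Phi(0,0)=-\eps$. Since $\bxi^T\mathcal F=a^2\Phi$, Lemma \ref{lem:loc} completes 1).

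\emph{Step 2: convexity.} Let $K$ be the inverse of $\Pi H\Pi$ on $\vv^\perp$, extended by $K\vv=0$. Then $0\preceq K\preceq I/\Gamma$. If $\bm y\perp\vv$ and $H\bm y=\mu\vv+\bm e$, then
\begin{equation}\label{eq:rule}
\bm y=K\bm e,\qquad \mu=-\bxi_a^T\bm e ,
\end{equation}
where the second identity uses $\bxi_a^TH\bm y=0$. Put $\bm h=\psi''(\bm s)\bxi_a^2$. Apply \eqref{eq:rule} to
\begin{align*}
H\bxi_{aa}&=F_{aa}\vv-\bm h,\\
H\bxi_{aaa}&=F_{aaa}\vv-3\psi''(\bm s)\bxi_a\bxi_{aa}-\psi'''(\bm s)\bxi_a^3 .
\end{align*}
This gives
\begin{align*}
F_{aaa}&=\sum_j\psi'''(s_j)(\bxi_a)_j^4-3\bm h^TK\bm h\\
&\ge\sum_j(\bxi_a)_j^4\Big(\psi'''(s_j)-\frac{3\psi''(s_j)^2}{\Gamma}\Big).
\end{align*}
Each bracket is at least $6k-Cc>0$. The integral formula for $\Phi$ now gives 2).

\emph{Step 3: first derivatives.} Define
\begin{align*}
\f&=\psi'(\bm s)\bxi-\psi(\bm s)+\psi(\bm t),\\
\g&=\bm p\,S'(\tau\bm p)\big(\psi'(\bm s)-\psi'(\bm t)\big),\qquad \bet=a\bxi_a .
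\end{align*}
Then $H(\bxi-\bet)=(F-aF_a)\vv+\f$ and $H\bxi_\tau=F_\tau\vv-\g$. By \eqref{eq:rule},
\begin{equation}\label{eq:ids}
\begin{aligned}
\bet&=\bxi-K\f,& a^3\Phi_a&=\bet^T\f,\\
\bxi_\tau&=-K\g,& a^2\Phi_\tau&=\bet^T\g .
\end{aligned}
\end{equation}

\emph{Step 4: estimates.} Let $E=\sum_j\ell_j^2\xi_j^2$, which is positive for $a\ne0$. The bound $|\psi''(y)|\le C|y|$ on $[-\frac12,\frac12]$ gives $|f_j|\le C\ell_j\xi_j^2$ and $|g_j|\le CP\ell_j|\xi_j|$. Hence
\begin{equation}\label{eq:norms}
\|\f\|\le CR\sqrt E,\quad \|\g\|\le CP\sqrt E,\quad \|\bet\|\le CR .
\end{equation}
The last bound uses $\|\f\|\le C\max_j\ell_j^2\,\|\bxi\|\le C\Gamma R$.

The quantity $f_j+\tau g_j$ is a smooth odd function of $(z_j,\xi_j)$, where $z_j=p_j\tau$. This function depends only on $S$ and vanishes when $\xi_j=0$. Its Taylor expansion is
\[
f_j+\tau g_j=\xi_j\big[2k(3z_j^2+3z_j\xi_j+\xi_j^2)+O(\ell_j^4)\big].
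\]
The quadratic form is positive definite. For small $c$ it follows that $\bxi^T(\f+\tau\g)\ge2c_1E$, where $c_1>0$ depends only on $S$. By \eqref{eq:small} and \eqref{eq:norms}, $|(K\f)^T(\f+\tau\g)|\le CcE$. Thus, for small $c$,
\begin{equation}\label{eq:rad}
a^2(a\Phi_a+\tau\Phi_\tau)=\bet^T(\f+\tau\g)\ge c_1E .
\end{equation}
This proves 3).
\end{proof}

\begin{theorem}[Interlacing in the Nonlinear System]\label{th:main}
Consider \eqref{eq:nod} with the bias \eqref{eq:bias}, with $\lambda^*$ simple and Assumption \ref{as:win} in force. There is a smooth branch $\x^+(\tau)$ of stable equilibria on an interval $(\tau_-,\tau_+)\ni0$ with the following properties.
\begin{enumerate}
\item \textbf{Completeness.} For every $\tau\in\mathbb R$, each stable equilibrium that is not unanimous equals $\x^+(\tau)$ or $\x^-(\tau):=-\x^+(-\tau)$.
\item \textbf{Monotonicity.} If $x_i^\pm(\tau)=0$, then $\frac{d}{d\tau}x_i^\pm(\tau)>0$. On each branch every agent switches at most once, and the allocation is nondecreasing.
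\item \textbf{Endpoints.} Either $\x^+(\tau)>0$ near $\tau_+$, or all equilibria with $\tau>\tau_+$ are positive. Either $\x^+(\tau)<0$ near $\tau_-$, or all equilibria with $\tau<\tau_-$ are negative.
\item \textbf{Interlacing.} If also $4\theta<\min_{i\ne j}(v_i-v_j)^2$, then the entries of $\x^\pm(\tau)$ are strictly ordered like those of $\pm\vv$. The allocation on each branch then rises in steps of one.
\end{enumerate}
On a regular graph these statements hold for the uniform bias.
\end{theorem}
\begin{proof}
\emph{Construction.} By Lemmas \ref{lem:basic} and \ref{lem:loc}, the equilibria with $|\tau|<3R$ are exactly the points $\tau\one+\bxi(a,\tau)$ with $a\Phi=0$. Those with $a\ne0$ are stable exactly when $F_a=a\Phi_a>0$.

Consider the set of $\tau\in(-2R,2R)$ for which $\Phi(a,\tau)<0$ for some $a>0$. It is open and contains $0$. By Lemma \ref{lem:red}.3 it is an interval $(\tau_-,\tau_+)$. For $\tau$ in this interval, Lemma \ref{lem:red}.1--2 gives exactly one root $a(\tau)>0$ of $\Phi$ with $\Phi_a>0$. For other $\tau\in(-2R,2R)$ there is no such root. The root is smooth in $\tau$ and defines $\x^+$.

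\emph{1)} A stable equilibrium that is not unanimous has $|\tau|\le R$ by Lemma \ref{lem:loc}. If it had $a=0$, it would equal $\tau\one$ and hence be the origin, where $H=M\not\succ0$. If $a>0$, it is $\x^+(\tau)$. The symmetry $(\x,\tau)\mapsto(-\x,-\tau)$ handles $a<0$.

\emph{2)} By symmetry it suffices to treat $\x^+$. Put $\sigma=\bet^T\f=a^3\Phi_a>0$. From $a'(\tau)=-\Phi_\tau/\Phi_a$ and \eqref{eq:ids},
\[
\frac{d\x^+}{d\tau}=\one-K\g-\frac{\bet^T\g}{\sigma}\,\bet .
\]
If $x_i^+=0$, then $\xi_i=-\tau$ and $\eta_i=-\tau-(K\f)_i$. Substitution gives the exact identity
\begin{multline*}
\sigma\frac{dx_i^+}{d\tau}=\bet^T(\f+\tau\g)\\
-(\bet^T\f)(K\g)_i+(\bet^T\g)(K\f)_i .
\end{multline*}
The first term is at least $c_1E$ by \eqref{eq:rad}. By \eqref{eq:norms} and \eqref{eq:small}, the other two have total magnitude at most
\[
2\|\bet\|\|\f\|\|\g\|/\Gamma\le CPR^2E/\Gamma\le CcE .
\]
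So the derivative is positive for small $c$. A smooth function on an interval whose zeros all have positive derivative has at most one zero.

\emph{3)} We treat $\tau_+$; the argument for $\tau_-$ is the same. If $\tau_+=2R$, then $\x^+(\tau)>0$ for $\tau>R$. Otherwise choose $\tau_n\uparrow\tau_+$ with $a(\tau_n)\to a_1\in[0,R]$. If $a_1=0$, then $\x^+(\tau_n)\to\tau_+\one>0$, and by 2) the branch stays positive.

If $a_1>0$, then $\Phi(a_1,\tau_+)=0$, while $\Phi(a,\tau_+)\ge0$ for all $a>0$. Convexity gives $\Phi(\cdot,\tau_+)\ge0$ everywhere. For $\tau_+<\tau<3R$ and $a\ne0$, Lemma \ref{lem:red}.3 then gives
\[
\Phi(a,\tau)>\Phi(a\tau_+/\tau,\tau_+)\ge0 .
\]
Thus $\tau\one$ is the only equilibrium for these $\tau$. For $\tau\ge3R$ all equilibria are positive by Lemma \ref{lem:loc}.

\emph{4)} We have $x_i-x_j=a(v_i-v_j)+r_i-r_j$, and Lemma \ref{lem:loc} gives $|r_i-r_j|\le2\sqrt\theta\,|a|$.
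\end{proof}

\begin{remark}
O'Rourke and Touri \cite{OT} proved that $(A,\one)$ is controllable for a proportion of the graphs on $N$ labeled nodes that tends to one. For such graphs all eigenvalues are simple and no eigenvector is orthogonal to $\one$. So almost every graph meets the spectral hypothesis of Theorem \ref{th:main}, whereas almost none satisfies Assumption \ref{as:pbb}.
\end{remark}

A branch may end before every agent has switched. The next result says which group sizes are guaranteed. Put
\[
m_3=\sum_jp_j^*v_j^3,\qquad m_4=\sum_jv_j^4 ,
\]
and choose the sign of $\vv$ so that $m_3\ge0$. Let $n_0$ be the number of agents with $3m_3v_i\ge2m_4$.

\begin{corollary}[Exact Allocation]\label{cor:all}
In Theorem \ref{th:main}, suppose that the entries of $\vv$ are distinct and that $u>u^*$ is close enough to $u^*$. Then $\x^+$ attains each allocation $n_0,\dots,N$, and $\x^-$ attains each allocation $0,\dots,N-n_0$. In particular:
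\begin{enumerate}
\item If $G$ has a nontrivial automorphism, each branch attains $0,1,\dots,N$ in this order.
\item If $G$ is regular and $P\le3/2$, each of $0,1,\dots,N$ is the allocation of a stable equilibrium with uniform bias.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $n\ge n_0$. Choose $\vartheta\in(-1,1)$, not an entry of $\vv$, such that exactly $n$ entries exceed $\vartheta$ and $3m_3\vartheta<2m_4$. A value just above the $(n+1)$st largest entry works, or just below the least entry if $n=N$.

By Lemma \ref{lem:red}.1, $\Phi(a,-\vartheta a)=0$ for some $0<a\le R$. As $u\downarrow u^*$ we have $R\to0$, $\bxi=a(\vv+o(1))$ and $\bm t=-\vartheta a(\bm p^*+o(1))$. Also $\f=k\bxi^2(3\bm t+2\bxi)+O(a^5)$. Hence \eqref{eq:ids} gives
\[
a^3\Phi_a=ka^4\big(2m_4-3m_3\vartheta+o(1)\big)>0 .
\]
This equilibrium lies on $\x^+$ and equals $a(\vv-\vartheta\one+o(1))$. Its allocation is $n$, and that of its negative is $N-n$.

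A nontrivial automorphism cannot fix a vector with distinct entries, so it sends $\vv$ to $-\vv$. Then $m_3=0$ and $n_0=0$, which proves 1).

For 2) it suffices to show $n_0\le N/2$. Let $p^*<1$ be the common value of the $p_j^*$, and put $y_i=v_i\sum_jv_j^3/m_4$. Then $\sum y_i=0$ and $\sum y_i^4=\sum y_i^3$. The number $n_0$ counts the indices with $p^*y_i\ge2/3$.

If $p^*\ge0$, these indices have $y_i\ge2/3$. The polynomial $y^4-y^3+y$ is at least $46/81>1/2$ for $y\ge2/3$, and at least $-1/2$ everywhere. If $p^*<0$, these indices have $y_i\le-4/9$. The polynomial $y^4-y^3$ is at least $832/6561>27/256$ for $y\le-4/9$, and at least $-27/256$ everywhere. In either case the polynomial sums to zero over all $y_i$, so $n_0\le N/2$.
\end{proof}

\subsection{Equilibria Analysis with Uniform Bias}
We now return to $\bm b=b\one$ on a general graph. If $\vv^T\one=0$, define
\begin{gather*}
\w=\lim_{u\downarrow u^*}M^{-1}\one,\qquad \zeta_i=-v_i/w_i,\\
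Q(\zeta)=\sum_jv_j\big(v_j+\zeta(w_j-1)\big)^3,\quad U=2Q-\zeta Q' .
\end{gather*}
Write $Q_i=Q(\zeta_i)$ and $U_i=U(\zeta_i)$. Agent $i$ is \emph{nondegenerate} if $w_i$, $Q_i$ and $U_i$ are nonzero.

\begin{theorem}[Switching Law for a Small Uniform Bias]\label{th:law}
Fix $G$ with $\lambda^*$ simple, and fix $S,d,\alpha,\gamma$. There are $b_0,\eps_0>0$ such that the following holds for $0<\eps<\eps_0$. A \emph{switch} of agent $i$ means a pair $(\x,b)$ where $|b|\le b_0$ and $\x$ is a stable equilibrium with $x_i=0$.
\begin{enumerate}
\item If $\vv^T\one\ne0$, no agent with $v_i\ne0$ has a switch.
\item If $\vv^T\one=0$, a nondegenerate agent $i$ has a switch if and only if $Q_i>0$ and $U_i>0$. It then has exactly two, which are negatives of each other and satisfy
\begin{align*}
b&=\pm\zeta_i\sqrt{\eps/(kQ_i)}+O(\eps^{3/2}),\\
dx_i/db&=2w_iQ_i/U_i+O(\eps).
\end{align*}
\end{enumerate}
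\end{theorem}
\begin{proof}
At $\eps=b=0$ an equilibrium satisfies $\x^TM\x+\x^T\psi(\x)=0$ with $M\succeq0$, so $\x=0$. Equilibria obey $|x_j|\le1+|b|$. By compactness, they all tend to $0$ as $(b,\eps)\to0$.

\emph{1)} The component of $\mathcal F=0$ along $\vv$ gives $b=O(\eps\|\x\|+\|\x\|^3)$. The other components give $\Pi\x=O(|b|+\|\x\|^3)$. If $\x=0$, then $b=0$ and the equilibrium is unstable. Otherwise $\x/\|\x\|$ is close to $\pm\vv$, so $x_i\neq0$.

\emph{2)} The solution $\w_\eps\perp\vv$ of $M\w_\eps=\one$ is smooth near $\eps=0$. Write $\x=a\vv+b\w_\eps+\bm r$ with $\bm r\perp\vv$. Then
\[
\mathcal F=-\eps a\vv+M\bm r+\psi\big(a\vv+b(\w_\eps-\one)+\bm r\big).
\]
Near the origin, the implicit function theorem solves $\Pi\mathcal F=0$ by a smooth $\bm r(a,b,\eps)$. It is odd in $(a,b)$ and is $O(|a|^3+|b|^3)$. Put $F=\vv^T\mathcal F$. By Lemma \ref{lem:basic}.3, a zero of $F$ is stable exactly when $F_a>0$.

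Since $w_i\ne0$, the equation $x_i=0$ forces $b=O(|a|)$. Apart from the unstable origin, we may therefore write $b=\zeta a$ with $a\ne0$ and $\zeta$ bounded. Then
\begin{align*}
x_i/a&=v_i+\zeta w_i+O(\eps+a^2),\\
F/a&=-\eps+a^2\big[kQ(\zeta)+O(\eps+a^2)\big],
\end{align*}
with remainders that are smooth in $(a,\zeta,\eps)$ and even in $a$.

The first expression has a unique zero $\zeta=\zeta_i+O(\eps+a^2)$, which is smooth in $(a,\eps)$. Substitute it in the second. If $Q_i<0$, the result is negative. If $Q_i>0$, it is strictly increasing for small $a>0$ and has exactly one positive root, where $ka^2Q_i=\eps(1+O(\eps))$. At this root the partial derivatives in the variables $(a,b)$ are
\[
F_b=ka^2\big(Q'(\zeta_i)+O(\eps)\big),\quad F_a=ka^2\big(U_i+O(\eps)\big).
\]
This gives the stability criterion and the value of $b$. Finally,
\[
\frac{dx_i}{db}=w_i-v_i\frac{F_b}{F_a}+O(\eps)=\frac{2w_iQ_i}{U_i}+O(\eps).
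\]
The case $a<0$ follows by symmetry.
\end{proof}

\begin{corollary}
Suppose that an automorphism of $G$ sends $\vv$ to $-\vv$ and that $\w$ has no zero entry. For small $\eps>0$ every agent has a switch, and $dx_i/db>0$ at all switches if and only if $\w>0$.
\end{corollary}
\begin{proof}
The automorphism forces $\vv^T\one=0$ and fixes $\w$. Hence $Q=m_4+3\zeta^2\sum_jv_j^2(w_j-1)^2>0$ and $U=2m_4>0$.
\end{proof}

For example, on a path with an even number of nodes, $w_j$ is a positive multiple of $1-(-1)^j\cos\frac{j\pi}{N+1}$, so $\w>0$.

\section{COUNTEREXAMPLES}\label{sec:ex}
In this section the bias is uniform. At a stable equilibrium with $b=0$, the derivative $\x'=d\x/db$ satisfies
\begin{equation}\label{eq:der}
H\x'=\one+\psi'(\x),
\end{equation}
and it is the same at $\x$ and $-\x$. Suppose that $u$ is in the window and that the only equilibria at $b=0$ are $0$ and a stable pair $\pm\x$. The origin is nondegenerate and unstable. By compactness and the implicit function theorem, the continuations of $\pm\x$ are then the only stable equilibria for small $|b|$.

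\subsection{Five Agents}
\begin{theorem}[The Interlacing Conjecture Is False]\label{th:gem}
Let $G$ be the path $1,2,3,4$ together with a node $5$ adjacent to all four, and let $S=\tanh$. Take any $d>0$, $\alpha\ge0$, $\gamma<0$ and any $u$ in the window. Then Assumption \ref{as:pbb} holds. For all sufficiently small $|b|$ there are exactly two stable equilibria. Both have allocation $3$ if $b\le0$ and allocation $2$ if $b>0$.
\end{theorem}
\begin{proof}
\emph{Step 1: the hypotheses.} The reflection of the path splits $\mathbb R^5$ into odd vectors $(y_1,y_2,-y_2,-y_1,0)$ and even vectors $(y_1,y_2,y_2,y_1,y_5)$. On these, $A$ acts by
\[
A_-=\begin{bmatrix}0&1\\1&-1\end{bmatrix},\qquad
A_+=\begin{bmatrix}0&1&1\\1&1&1\\2&2&0\end{bmatrix}.
\]
The eigenvalues of $A_-$ are $-\varphi$ and $1/\varphi$, where $\varphi=(1+\sqrt5)/2$. The polynomial
\[
\det(A_++\rho I)=\rho^3+\rho^2-5\rho+2
\]
increases for $\rho>1$ and changes sign in $(1.45,1.5)$. So $\lambda^*=-\varphi$ is simple, $\vv\propto(1,-\varphi,\varphi,-1,0)$, and $1.45<\rho<\varphi$ in the window.

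Direct multiplication shows that $M^{-1}\one$ is a positive multiple of the even vector with
\[
(y_1,y_2,y_5)=\big(\rho(\rho-1),\ (\rho-1)^2,\ \rho^2-3\rho+1\big).
\]
Here $y_1>y_2>0>y_5$. The five ratios $v_i/y_i$ are therefore distinct, and Assumption \ref{as:pbb} holds.

\emph{Step 2: equilibria at $b=0$.} Reflection followed by negation preserves equilibria and $\vv^T\x$. By Lemma \ref{lem:basic}.2, every equilibrium is odd. If one of $x_1,x_2$ vanishes, so does the other. For a nonzero equilibrium put $\delta_j=\psi(x_j)/(\omega x_j)$. The equations become
\begin{equation}\label{eq:gem}
x_2=-(\rho+\delta_1)x_1,\quad (\rho+\delta_1)(\rho+\delta_2-1)=1 .
\end{equation}
With $x_2$ given by the first equation, the product in the second increases strictly with $|x_1|$, from $\rho(\rho-1)<1$ to $\infty$. Hence there is exactly one pair $\pm\x$.

Put $\rho_j=\rho+\psi'(x_j)/\omega$, so that $\rho_j>\rho+\delta_j$ for $j=1,2$. The odd block of $H/\omega$ has diagonal $(\rho_1,\rho_2-1)$ and off-diagonal entry $1$. It is positive definite by \eqref{eq:gem}. The even block is positive definite because even vectors lie in $\vv^\perp$. So $\pm\x$ are stable.

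\emph{Step 3: $\rho_1<2$.} For $\tanh$ we have $\psi(s)=s^3/3+s^5/5+\cdots$. Since $|x_2|\ge\rho|x_1|$, it follows that $\delta_2\ge\rho^2\delta_1\ge2\delta_1$. Now \eqref{eq:gem} gives $\rho+\delta_1\le\varphi$. It also gives $\delta_1<0.1$, because $1.55\cdot0.65>1$. As $\omega\le1/\rho$, we obtain $x_1^2\le3\omega\delta_1<1/4$. Thus
\[
\psi'(x_1)=\frac{x_1^2}{1-x_1^2}\le4\omega\delta_1,\qquad \rho_1\le\varphi+3\delta_1<2 .
\]

\emph{Step 4: the switch of agent 5.} Let $\bm z$ be the even vector with
\[
(z_1,z_2,z_5)=(\rho_2,\ \rho_1-1,\ 1-\rho_1-\rho_1\rho_2).
\]
The first four entries of $H\bm z$ vanish. Its fifth entry $\mu$ is negative, since $\mu z_5=\bm z^TH\bm z>0$ and $z_5<0$. By \eqref{eq:der} and $\psi'(x_5)=0$,
\[
\mu x_5'\ge\bm z^T\one=1+(2-\rho_1)(\rho_2-1)>0 .
\]
Hence $x_5=0$ and $x_5'<0$ at both stable equilibria. Two of the other four entries are positive and two are negative.
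\end{proof}

\subsection{Large Regular Populations}
In Theorem \ref{th:gem} the failure is already visible in the linearization. On regular graphs $M^{-1}\one>0$, so the next failure is caused by the nonlinearity.

\begin{theorem}[Reversal of Almost All Agents]\label{th:reg}
For every even $q\ge4$ and every $n\ge2$ there is a connected regular graph on $N=q^{n+1}$ nodes, with $\lambda^*$ simple, that has the following property. Take any sigmoid, any $d>0$, $\alpha\ge0$, $\gamma<0$, and any $u$ with
\begin{equation}\label{eq:bad}
\frac{nq+\alpha/|\gamma|}{2(q^n-1)}\le\theta<1 .
\end{equation}
For all sufficiently small $|b|$ there are exactly two stable equilibria. Both have allocation $N-N/q$ if $b\le0$ and allocation $N/q$ if $b>0$.
\end{theorem}
\begin{proof}
\emph{Step 1: the graph.} The nodes are the pairs $(l,y)\in\mathbb Z_q\times\mathbb Z_q^n$, and $l$ is called the layer. Start from the Hamming graph, which joins nodes that differ in exactly one of the $n+1$ coordinates. Delete the edges between layers $0$ and $1$. In each of these two layers, join $y$ to $y+(q/2,\dots,q/2)$. The resulting graph is regular of degree $\kappa=(n+1)(q-1)$. Let $L$ be its Laplacian and let $G$ be its complement. The degree of $G$ is at least $N/2$, so $G$ is connected.

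On vectors that are constant on layers, $L$ acts as the Laplacian of $K_q$ minus an edge. Its eigenvalues there are $0$ and $q-2$, both simple, and $q$. On vectors that sum to zero on each layer, the Hamming edges inside the layers give $L\succeq qI$. Since $A=\one\one^T-(\kappa+1)I+L$,
\[
\lambda^*=-n(q-1)-2,\qquad\lambda_2=-n(q-1).
\]
Moreover $\vv\propto\bm\chi_0-\bm\chi_1$, where $\bm\chi_l$ is the indicator of layer $l$.

\emph{Step 2: equilibria at $b=0$.} At $\x=a(\bm\chi_0-\bm\chi_1)$ with $|a|<1$, we have $\mathcal F=(\psi(a)-\eps a)(\bm\chi_0-\bm\chi_1)$. By Lemma \ref{lem:basic}.2, all equilibria have this form. The equation $\psi(a)=\eps a$ has exactly one positive root, and there $\mu:=\psi'(a)>\eps$.

Put $\bm\chi=\bm\chi_0+\bm\chi_1$. Then $H=M+\mu\operatorname{diag}\bm\chi$ and $H\vv=(\mu-\eps)\vv$. The two nonzero equilibria are stable by Lemma \ref{lem:basic}.3.

\emph{Step 3: the response.} We have $M\one=m\one$ with $m=\Gamma+\omega(N-q)$. The vector $\bm\chi-\frac2q\one$ is an eigenvector for $\lambda_2$. Therefore
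\[
M\bm\chi=\Gamma\bm\chi+e\one,\qquad e=2\omega(q^n-1)<m .
\]
Equation \eqref{eq:der} is solved by $\x'=\beta\one+\beta'\bm\chi$, where $m\beta+e\beta'=1$ and $\mu\beta+(\Gamma+\mu)\beta'=\mu$. Thus
\[
\beta=\frac{\Gamma+\mu-e\mu}{m(\Gamma+\mu)-e\mu},
\]
and the denominator is positive. Since $1/\omega=\rho+\alpha/|\gamma|<nq+\alpha/|\gamma|$, condition \eqref{eq:bad} gives $e\theta>1$. Also $\mu/(\Gamma+\mu)>\theta$. Hence $\beta<0$.

Every agent outside layers $0$ and $1$ thus has $x_i=0$ and $x_i'<0$. One of those two layers is positive and the other is negative.
\end{proof}

For fixed $q$ and $\alpha/|\gamma|$, the left side of \eqref{eq:bad} is $O(N^{-1}\log N)$. So the bound in Assumption \ref{as:win} cannot be replaced by a constant independent of the graph.

\subsection{A Positive Linear Response Does Not Suffice}
The eigenvectors in Theorem \ref{th:reg} have repeated entries. Our last example shows that the conjecture remains false if the hypothesis $M^{-1}\one>0$ is added to Assumption \ref{as:pbb}.

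\begin{proposition}
Let $G$ be the path $1,\dots,6$ together with a node $7$ adjacent to $3$ and $4$. Take $\alpha=0$ and $\rho=7/4$. Then $u$ is in the window, Assumption \ref{as:pbb} holds, and $M^{-1}\one>0$. For a suitable sigmoid, the allocation on a stable branch falls from $4$ to $3$ as $b$ increases through $0$.
\end{proposition}
\begin{proof}
On vectors that are odd under reflection, $A$ has the eigenvalues $2\cos(2j\pi/7)$, $j=1,2,3$. Only the last is below $-7/4$, and the other two are above it. On even vectors, minimizing $\bm y^T(A+\frac74I)\bm y$ over $y_1$ and $y_7$ leaves the positive definite form $(33y_2^2+56y_2y_3+45y_3^2)/14$. So $u$ is in the window, and $v_j\propto(-1)^j\sin(j\pi/7)$. Moreover
\[
(A+\tfrac74I)^{-1}\one=\tfrac1{701}(284,204,60,60,204,284,332)^T .
\]
Since $0=v_7<|v_1|<|v_2|<|v_3|$, Assumption \ref{as:pbb} follows.

First replace $S$ by $S_0(z)=\max(-1,\min(z,1))$. As $W=-\frac47A$, the point
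\[
\x=\tfrac1{33}(16,-28,33,-33,28,-16,0)^T
\]
is an equilibrium at $b=0$. We have $|(W\x)_j|=244/231>1$ for $j=3,4$, and $|(W\x)_j|<1$ otherwise. The Jacobian has eigenvalues $-1$ and $-1\pm\frac47$. Saturation gives $x_3'=x_4'=1$, so $x_7'=1-\frac87<0$.

Now convolve $S_0$ with a narrow centered Gaussian, and rescale the argument to make the slope at $0$ equal to one. The result is a sigmoid in the sense of Section \ref{sec:not}. As the width shrinks, it converges to $S_0$ in $C^1$ on compact sets that avoid $\pm1$. The equilibrium therefore persists, remains stable, and still has $x_7'<0$. By local uniqueness it remains odd, so $x_7=0$.
\end{proof}

\section{CONCLUSION}\label{sec:con}
The interlacing conjecture of \cite{PBB} fails as stated, even for arbitrarily small biases and attention arbitrarily close to the threshold. Near the threshold, its monotonicity conclusion holds for all biases on regular graphs with a simple least eigenvalue, and a local degree correction extends it to irregular graphs. For regular graphs, a fraction $cN^{-3}$ of the window is always valid, while some admit only $O(N^{-1}\log N)$; we have not determined the sharp order. Large uniform biases on irregular graphs, and the closed loop with a time-varying bias, are also left open.

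\end{document}
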